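# A Sharp Threshold for Guaranteed Gains from Regularization in High-Dimensional Mean-Variance Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization is widely expected to improve on Sample Average Approximation (SAA) when the number of assets $p$ is comparable to the number of observations $n$. We determine when this can be guaranteed without a model for the returns. We consider iid returns, $p/n\to\gamma\in(0,1)$, and the mean-variance problem with short sales and a quadratic penalty for missing the return target. The returns satisfy only moment, anti-concentration and norm bounds, and the investor has a benchmark whose risk is within a constant factor of optimal. The answer depends on the limiting law $\nu$ of the statistical leverages $h$ of the observations. A rule that lowers the out-of-sample risk of SAA by a constant factor in every such market with leverage law $\nu$ exists if and only if
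$$(1-\gamma)\operatorname*{ess\,sup}_\nu\frac1{1-h}\le \mathbb E_\nu\frac1{1-h}.$$
When the inequality holds, a new regularizer with closed-form cross-validation achieves the gain, although optimally tuned linear shrinkage may not. When it fails, there is a family of Gaussian mixture markets in which SAA stays a constant factor from the optimum and yet is asymptotically Bayes optimal among all rules.

*Key words:* portfolio optimization, regularization, cross-validation, Stein's phenomenon, leverage scores

## 1. Introduction

Stein (1956) showed that the sample mean of a normal vector in three or more dimensions can be improved, whatever the true mean. Least squares with normal covariates can be improved in the same way (Baranchik 1973). Results of this kind underlie the belief that, with many parameters, some form of regularization must help. Their proofs use a model for the data. This paper asks how much of the belief survives without one.

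Let $X\in\mathbb R^p$ be the vector of asset returns, with mean $\mu$ and covariance $\Sigma$, and let $R$ be a target return. We study
$$L_*=\min_{w^\top 1_p=1}L(w),\qquad L(w)=w^\top\Sigma w+(w^\top\mu-R)^2=\mathbb E(w^\top X-R)^2. \tag{PO}$$
As $R$ varies, the solutions trace the Markowitz frontier. When every asset has mean $R$, (PO) is the minimum-variance problem. Given iid observations $X_1,\dots,X_n$, the SAA portfolio is
$$\hat w=\operatorname*{argmin}_{w^\top1_p=1}\ \frac1n\sum_{i=1}^n(w^\top X_i-R)^2. \tag{SAA}$$

Ban, El Karoui and Lim (2018) sought to improve on SAA by regularizing in-sample performance, rather than the weights, and calibrating by cross-validation. They proved consistency for fixed $p$ and found empirical gains with 5 and 10 assets. With 41 assets and 120 observations, none of the regularizers they tested could be distinguished from SAA, and they left that regime open. Is there a regularizer that must work there?

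The answer turns on the *statistical leverage* of period $i$,
$$h_i=\max_{v\ne0,\ v^\top1_p=0}\frac{(v^\top X_i)^2}{\sum_j(v^\top X_j)^2}.$$
This is the largest share of a zero-cost portfolio's squared returns that the period can account for. Suppose $p/n\to\gamma\in(0,1)$ and the empirical law of the $h_i$ tends to $\nu$. With $h\sim\nu$ and $\ell=1/(1-h)$, define
$$T(\nu)=(1-\gamma)\,\frac{\operatorname{ess\,sup}\ell}{\mathbb E\ell}.$$

We make three contributions, all for markets that satisfy the moment, anti-concentration and norm bounds of Assumption 1.

First, we introduce *leverage-compensated regularization* (LCR), which requires a benchmark portfolio and one convex program. It is asymptotically never worse than SAA. If $T(\nu)\le1$ and the benchmark's risk is $O(L_*)$, it is better by a constant factor (Theorem 1). No independence across assets, ellipticity, symmetry, sparsity or factor structure is assumed.

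Second, we show that the threshold is exact. For every $\nu$ with $T(\nu)>1$, we construct a family of Gaussian mixtures with leverage law $\nu$ in which only one direction is unknown. When that direction is uniformly distributed, the risk of any rule asymptotically equals the risk of SAA plus the rule's squared distance from SAA (Theorem 2). Every regularizer with a non-vanishing effect is then harmful.

Third, we show that a new regularizer is needed in place of linear shrinkage. Shrinking SAA toward the benchmark, even with the best intensity in hindsight, guarantees no gain once $\nu$ is not a point mass (Proposition 1).

Since (SAA) is a least-squares problem, the results also locate the boundary of Stein's phenomenon for possibly misspecified linear regression under the same assumptions.

### 1.1. Survey of literature

Frahm and Memmel (2010) dominate the sample minimum-variance portfolio under normality. In high dimensions, Ledoit and Wolf (2017) and Bodnar et al. (2018, 2024) derive optimal shrinkage when returns are a linear transformation of iid coordinates. El Karoui (2010, 2013) and Kan and Lassance (2025) treat elliptical returns. For ridge regression, Dobriban and Wager (2018) compute the gain in a linear model. Patil et al. (2024) allow an arbitrary response but retain iid coordinates for the covariates. To our knowledge, Theorem 1 is the first constant-factor guarantee in this regime that needs no structural model.

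In fixed dimension, Lam (2021) and Lam and Wang (2026) show that smooth perturbations of SAA give no first-order gain without correct side information. Gotoh et al. (2021) obtain higher-order gains. In high-dimensional Gaussian models, least squares can be asymptotically minimax when the signal is very large (Dicker 2012). A zero penalty can also be optimal within the ridge family when $p>n$ (Richards et al. 2021). Theorem 2 has a bounded signal and $p<n$, and it compares SAA with all rules.

Several of our tools are known. Casting portfolio choice as regression goes back to Britten-Jones (1999), and leave-one-out residuals to Allen (1974). Reweighting vectors to have prescribed leverages is the construction of Tyler (1987), Barthe (1998) and Forster (2002). Our attempt to cancel the factors $1-h_i$ was suggested by the unbiasedness of determinant-weighted least squares (Dereziński et al. 2022). The passage from stability to consistency of cross-validation follows Devroye and Wagner (1979) and Bousquet and Elisseeff (2002).

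*Notation.* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell_r$ norm and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Motivation: Fragility of Linear Shrinkage

A *market* is a sequence, indexed by $n$, of laws of $X\in\mathbb R^p$ with $p/n\to\gamma\in(0,1)$. A *rule* is a sequence of measurable, possibly randomized, maps from data to portfolios. The investor fixes a nonrandom benchmark $w_0$ with $w_0^\top1_p=1$, such as the equally weighted portfolio. Put $L_0=L(w_0)$, $Z=X-R1_p$ and $M=\mathbb EZZ^\top$.

**Assumption 1 (Regular market).** *The matrix $M$ is positive definite. There are $q>4$ and $K\ge1$, independent of $n$, such that $\bar Z=M^{-1/2}Z$ satisfies, for all unit vectors $v$ and all $t>0$,*
$$\mathbb E|v^\top\bar Z|^q\le K,\qquad \mathbb P(|v^\top\bar Z|\le t)\le Kt,\qquad \mathbb P\big(p/K\le|\bar Z|^2\le Kp\big)=1-o(1/n).$$

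The spectrum of $M$ is unrestricted, so strong factors are allowed. For example, $Z$ may be any mixture of centered Gaussian regimes whose covariance matrices lie within a constant factor of one another. The third condition excludes unbounded common volatility, as in the multivariate $t$ distribution.

Let $d=p-1$, and let the columns of $B\in\mathbb R^{p\times d}$ be a basis of the zero-cost portfolios. Put $x=B^\top Z$ and $y=w_0^\top Z$. Every portfolio has the form $w=w_0-B\theta$, with risk
$$L(\theta)=\mathbb E(y-x^\top\theta)^2.$$
The map $Z\mapsto(x,y)$ is a linear bijection, so a market can be specified through $(x,y)$. The SAA quantities are
$$S=\sum_i x_ix_i^\top,\quad \hat\theta=S^{-1}\sum_i x_iy_i,\quad e_i=y_i-x_i^\top\hat\theta,\quad h_i=x_i^\top S^{-1}x_i,\quad \ell_i=\frac1{1-h_i}.$$
In a regular market the observations are almost surely in general position, so these quantities and those of Sec. 3 are well defined for large $n$.

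A market has *leverage law* $\nu$ if $n^{-1}\sum_i\delta_{h_i}\to\nu$ weakly in probability. Let $\mathcal V_\gamma$ be the set of laws with mean $\gamma$ and compact support in $(0,1)$. By Lemmas 1 and 5 in the appendices, these are exactly the leverage laws of regular markets.

Gaussian markets have $\nu=\delta_\gamma$. Any dispersion in $\nu$ removes the guarantee that linear shrinkage enjoys there.

**Proposition 1.** *Let $\nu\in\mathcal V_\gamma$ and $\nu\ne\delta_\gamma$. There is a regular market with leverage law $\nu$, in which $L_0$ and $L_*$ are positive constants, such that*
$$\min_{t\in\mathbb R}L\big(t\hat w+(1-t)w_0\big)=L(\hat w)-o_P(1).$$

*Proof.* See Appendix B.2.

With unequal leverages, SAA can be biased toward the benchmark by just the amount that shrinkage would supply. We need a correction whose benefit this bias cannot cancel.

## 3. Leverage-Compensated Regularization

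### 3.1. The regularizer

We reweight the observations so that periods of high leverage receive low leverage, and conversely.

1. **Targets.** Put $\tau_i=(1-\ell_i/\kappa)^+$, where $\kappa>0$ is the unique number for which $\sum_i\tau_i=d$.

2. **Weights.** With $\varepsilon=p^{-1/8}$, let $u\in\mathbb R^n$ minimize
$$\Phi(u)=\log\det\Big(\sum_i e^{u_i}x_ix_i^\top\Big)-\sum_i\tau_iu_i+\frac\varepsilon2|u|^2.$$
Put $W_i=\exp(u_i-\max_ju_j)$ and
$$A=\sum_iW_ix_ix_i^\top,\qquad m_i=x_i^\top A^{-1}x_i,\qquad k_i=W_im_i.$$

3. **Direction.** Put
$$a=A^{-1}\sum_i\frac{x_iy_i}{m_i}.$$

By the Cauchy–Binet formula, the first term of $\Phi$ is the logarithm of a sum of exponentials of linear functions. Hence $\Phi$ is $\varepsilon$-strongly convex. Its first-order condition says that the reweighted leverages $k_i$ satisfy
$$k_i=\tau_i-\varepsilon u_i. \tag{1}$$

The LCR model adds to SAA a penalty that is linear in the portfolio's in-sample returns:
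$$\hat\theta-\lambda a=\operatorname*{argmin}_\theta\ \frac1n\sum_i(y_i-x_i^\top\theta)^2-\frac{2\lambda}n\sum_i(y_i-x_i^\top\theta)\,x_i^\top a. \tag{LCR}$$
The resulting portfolio does not depend on the basis $B$. If all leverages are equal, then $u=0$ and $a=(n/d)\hat\theta$, and LCR reduces to linear shrinkage.

### 3.2. Calibration by cross-validation

Define
$$\tilde e_i=\ell_ie_i,\qquad \tilde a_i=\frac{x_i^\top a-y_i}{1-k_i}.$$
Here $\tilde e_i$ is the exact leave-one-out residual of SAA, and $\tilde a_i$ approximates the leave-one-out value of $x_i^\top a$ (Lemma 3). Put
$$\hat\alpha=-\frac1n\sum_i\tilde e_i\tilde a_i,\qquad \hat\beta=\frac1n\sum_i\tilde a_i^2.$$
The cross-validated risk $n^{-1}\sum_i(\tilde e_i+\lambda\tilde a_i)^2$ is minimized at $\hat\lambda=\hat\alpha/\hat\beta$, and the cross-validated gain is $\hat G=\hat\alpha^2/\hat\beta$. The LCR portfolio is
$$\hat w_{LCR}=w_0-B(\hat\theta-\hat\lambda a).$$

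The construction is designed around an exact identity.

**Proposition 2.** *Let $\hat L=n^{-1}\sum_ie_i^2$ and $\Delta_i=(\ell_i-\kappa)^++\kappa(k_i-\tau_i)$. Then*
$$\hat\alpha=\kappa\hat L-\frac1n\sum_i\Delta_ie_i\tilde a_i.$$

*Proof.* Since $\kappa(1-\tau_i)=\min(\kappa,\ell_i)$, we have $\ell_i=\kappa(1-k_i)+\Delta_i$. The normal equations $\sum_ie_ix_i=0$ give
$$\sum_ie_i(1-k_i)\tilde a_i=\sum_ie_i(x_i^\top a-y_i)=-\sum_ie_i^2.$$
Substitute both facts into $\hat\alpha=-n^{-1}\sum_i\ell_ie_i\tilde a_i$. □

*Remark.* If no $\ell_i$ exceeds $\kappa$ and the targets are met, then $\hat\alpha=\kappa\hat L>0$ whatever the data. No $\ell_i$ exceeds $\kappa$ exactly when $\max_i\ell_i\le\sum_i\ell_i/(n-d)$. This is the sample version of $T(\nu)\le1$.

## 4. Out-of-Sample Gain up to the Threshold

**Theorem 1.** *In every regular market,*
$$L(\hat w_{LCR})\le L(\hat w)-\hat G+o_P(L_0). \tag{2}$$
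*If the market has a leverage law $\nu$ with $T(\nu)\le1$, then*
$$\hat G\ge c\,\frac{L_*^2}{L_0}-o_P(L_0), \tag{3}$$
*where $c>0$ depends only on $(\gamma,q,K)$. If in addition $L_0=O(L_*)$, then $L(\hat w_{LCR})\le(1-c')L(\hat w)$ w.h.p. for some $c'>0$.*

The rule does not use $\nu$, $q$ or $K$. Inequality (2) holds on both sides of the threshold, so $\hat G$ is an asymptotic certificate of improvement that the investor can compute. The order $L_*^2/L_0$ is that of the gain from optimal linear shrinkage in the model of Bodnar et al. (2018).

*Sketch of the proof.* We first show that $A$ is well conditioned, although individual weights may be very small. Strong convexity then shows that deleting one observation barely changes $a$, so cross-validation tracks the out-of-sample risk. Proposition 2 supplies the size of the gain. The full proof is in Appendix A.

## 5. Optimality of SAA beyond the Threshold

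Fix $\nu\in\mathcal V_\gamma$ with $T(\nu)>1$. Let $h\sim\nu$, $\ell=1/(1-h)$ and $s=\ell-1$. The variable $s$ will be the variance level of a period.

Put $\kappa_0=\mathbb E\ell/(1-\gamma)$, which exceeds $\mathbb E\ell$. Because $T(\nu)>1$, the event $\mathcal E=\{\ell>\kappa_0\}$ has positive probability. Choose $t\in(0,1)$ with $(1-t)\mathbb E\ell+t\,\mathbb E[\ell\mid\mathcal E]=\kappa_0$, and put
$$v=(1-\gamma)\big(1-t+t\,1_{\mathcal E}/\mathbb P(\mathcal E)\big).$$
Then $v$ is a two-valued positive function of $s$, and
$$\mathbb Ev=1-\gamma,\qquad \mathbb E[v\ell]=\mathbb E\ell. \tag{4}$$

Choose $\rho>1$ so large that $\chi=(1/v-1)/(s\rho^2)$ satisfies $|\chi|\le1/2$. For $\vartheta\in\mathbb R^d$ with $|\vartheta|=\rho$, let $P_\vartheta$ be the law of
$$x=\xi\,\vartheta/\rho+\sqrt s\,g,\qquad y=(1-\chi)\rho\,\xi+\sqrt{1-\chi}\,\zeta. \tag{5}$$
Given $s$, the variables $\xi\sim\mathcal N(0,sv)$, $\zeta\sim\mathcal N(0,1)$ and $g$ are independent, and $g$ is standard normal on $\vartheta^\perp$. Every asset has mean $R$, so $L$ is the portfolio variance.

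**Theorem 2.** *Let $\nu\in\mathcal V_\gamma$ satisfy $T(\nu)>1$.*

*(a) Every sequence $P_{\vartheta_n}$ is a regular market with leverage law $\nu$. The risks $L_0$ and $L_*$ are positive constants, and $L(\hat w)-L_*$ converges in probability to a positive constant.*

*(b) Let $\vartheta$ be uniform on the sphere of radius $\rho$, and let the data be iid from $P_\vartheta$. For every rule $w_n$, even one that knows everything except $\vartheta$,*
$$L(w_n)=L(\hat w)+D_n^2+o_P(1)\,D_n,\qquad D_n^2=(w_n-\hat w)^\top M(w_n-\hat w).$$
*In particular, $L(w_n)\ge L(\hat w)-o_P(1)$.*

*Proof.* See Appendix B.3.

*Example.* Take $\gamma=1/3$, the value of $d/n$ for 41 assets and 120 observations. Let $h=1/4$ with probability $4/5$ and $h=2/3$ otherwise, so that one period in five has six times the usual variance level. Then $T=6/5$, the values of $v$ are $1/4$ and $7/3$, and we may take $\rho=5$. The formulas of Appendix B.3 show that SAA has about 71% more variance than the optimum in the limit. No rule recovers any of this excess. Here $L_0/L_*\approx27$.

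Say that SAA *can be beaten at* $\nu$ if some rule $w_n$ has the following property: in every regular market with leverage law $\nu$ and $L_0=O(L_*)$, there is $c>0$ such that $L(w_n)\le(1-c)L(\hat w)$ w.h.p.

**Corollary 1 (Sharp threshold).** *SAA can be beaten at $\nu\in\mathcal V_\gamma$ if and only if $T(\nu)\le1$. For $h_*\in[\gamma,1)$, it can be beaten at every $\nu\in\mathcal V_\gamma$ supported in $(0,h_*]$ if and only if $h_*\le2\gamma-\gamma^2$.*

*Proof.* Theorem 1 covers $T(\nu)\le1$. Suppose $T(\nu)>1$ and fix a rule. By Theorem 2(b), the average over $\vartheta$ of $\mathbb E_\vartheta\min\{1,(L(\hat w)-L(w_n))^+\}$ tends to zero. Choose $\vartheta_n$ at which this expectation is at most its average. The rule gains only $o_P(1)$ in the market $P_{\vartheta_n}$.

If $h_*\le2\gamma-\gamma^2$, then $\ell\le(1-\gamma)^{-2}$. Jensen's inequality gives $\mathbb E\ell\ge(1-\gamma)^{-1}$, so $T\le1$. Otherwise, take two-point laws with mean $\gamma$ and vanishing mass at $h_*$. Along these, $T\to(1-\gamma)^2/(1-h_*)>1$. □

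For small $\gamma$, the cutoff is about twice the average leverage. This is also the level at which Hoaglin and Welsch (1978) suggested flagging an observation.

## 6. Conclusion

In regular markets with $p/n\to\gamma\in(0,1)$ and a benchmark within a constant factor of optimal, one observable number decides whether a gain over SAA can be guaranteed. If $T\le1$, LCR provides the guarantee. If $T>1$, no rule does.

The second statement leaves room for gains in particular markets, which (2) can certify. The constants in the counterexample, including $L_0/L_*$, depend on $\nu$. Our results are asymptotic, and we have not tested LCR on market data. Hard mean constraints, short-sale constraints, serial dependence and Conditional Value-at-Risk remain open.

## Appendix A: Proof of Theorem 1

The LCR portfolio is unchanged by a change of basis $B$ or a rescaling of $Z$. We may therefore assume $\mathbb Exx^\top=I$ and $L_0=\mathbb Ey^2=1$. After a rotation, $\bar Z=(x,\zeta)$ for a scalar $\zeta$. Positive constants $c,C$ depend only on $(\gamma,q,K)$. Each lemma also applies to samples of size $n-1$ and $n-2$ from the same market.

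### A.1. Geometry of the sample

We use Corollary 2 of Tikhomirov (2018). It concerns $N\ge2p$ iid centered vectors $Y_i\in\mathbb R^p$ with identity covariance and $\sup_{|v|=1}\mathbb E|v^\top Y_i|^q\le K$, where $q>4$. With probability at least $1-1/p$,
$$\Big\|\frac1N\sum_iY_iY_i^\top-I\Big\|\le C_q\Big(\frac1N\max_i|Y_i|^2+K^{2/q}\sqrt{p/N}\Big).$$

**Lemma 1.** *Let $r=1+q/4$, so that $2<r<q/2$, and fix $\delta>0$. There is $c_\delta>0$, depending only on $(\delta,\gamma,q,K)$, such that w.h.p.:*

*(a) $cn\le|x_i|^2\le Cn$ for all $i$, $\|\sum_i\bar Z_i\bar Z_i^\top\|\le Cn$, and $\sum_iy_i^2\le2n$;*

*(b) $\sum_{i\in\mathcal I}\bar Z_i\bar Z_i^\top\succeq c_\delta nI$ for every index set with $|\mathcal I|\ge d+\delta n$;*

*(c) $\sum_{j\ne i}|x_i^\top x_j|^r\le Cn^{1+r/2}$ for all $i$.*

*The matrix bounds also hold with $x_i$ in place of $\bar Z_i$.*

*Proof.* (a) We have $|x_i|^2=|\bar Z_i|^2-\zeta_i^2$ and $\max_i\zeta_i^2=O_P(n^{2/q})$, which gives the first claim. For the second, multiply the $\bar Z_i$ by independent random signs and apply Tikhomirov's bound with $N=2n$. The third follows from Chebyshev's inequality.

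(b) Let $0<t<1/K$ and $|v|=1$. Assumption 1 gives
$$\mathbb Ee^{-(v^\top\bar Z)^2/t^2}=\int_0^\infty\mathbb P(|v^\top\bar Z|\le tz)\,2ze^{-z^2}dz\le Kt.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_{i\in\mathcal I}(v^\top\bar Z_i)^2\le4t^2n\Big)\le e^{4n}(Kt)^{|\mathcal I|}.$$
Take a union bound over at most $2^n$ sets and over a $t/\sqrt C$-net of the sphere with at most $(3\sqrt C/t)^p$ points, where $C$ is the constant in (a). The total is at most $C_1^nt^{\delta n-1}$, with $C_1$ independent of $t$. This tends to zero for a small fixed $t$. By (a), the lower bound extends from the net to the sphere with $c_\delta=t^2$.

(c) Given $x_i$, the variables $|x_i^\top x_j|^r/|x_i|^r$, $j\ne i$, are iid with bounded moment of order $q/r>2$. By Rosenthal's inequality, their centered sum has absolute moment of that order at most $Cn^{q/(2r)}$. Their sum therefore exceeds $Cn$ with probability $O(n^{-q/(2r)})=o(1/n)$. A union bound and (a) finish the proof. □

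### A.2. Conditioning of the weighted matrix

Write $A_i=A-W_ix_ix_i^\top$.

**Lemma 2.** *W.h.p., for all $i$,*
$$\ell_i\le C,\qquad 1\le\kappa\le C,\qquad A_i\succeq cnI,\qquad \sum_j(k_j-\tau_j)^2\le C\varepsilon n.$$
*Consequently $c\le m_i\le C$, $1-k_i\ge c$, and $|\hat\theta|+|a|+\hat\beta\le C$.*

*Proof.* Lemma 1 with $\delta=(1-\gamma)/2$ gives $S-x_ix_i^\top\succeq cnI$. Hence $\ell_i=1+x_i^\top(S-x_ix_i^\top)^{-1}x_i\le C$. Some $\tau_i$ is positive, so $\kappa\ge1$. Also $n-d=\sum_i\min(1,\ell_i/\kappa)\le Cn/\kappa$, so $\kappa\le C$. Thus
$$0\le\tau_i\le1-\eta$$
for a constant $\eta>0$.

*Step 1: many weights are comparable to the largest.* Summing (1) gives $\sum_iu_i=0$. Take $i$ with $W_i=1$. Then $u_i\ge0$, so $k_i\le1-\eta$ and $x_i^\top A_i^{-1}x_i=k_i/(1-k_i)\le1/\eta$. The Cauchy–Schwarz inequality gives $x_i^\top A_ix_i\ge\eta|x_i|^4\ge cn^2$. On the other hand, Hölder's inequality, $W_j\le1$ and Lemma 1(c) give
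$$x_i^\top A_ix_i=\sum_{j\ne i}W_j(x_i^\top x_j)^2\le Cn^2\Big(\frac1n\sum_jW_j\Big)^{1-2/r}.$$
The average weight is therefore at least $2c_1$ for a constant $c_1>0$. It follows that at least $c_1n$ weights are at least $c_1$.

*Step 2: more than $d$ weights are comparable to the largest.* Put $t_j=-\log W_j\ge0$, with order statistics $t_{(1)}\le\dots\le t_{(n)}$. Let $N(t)=\#\{j:t_j\le t\}$ and $J=\lfloor\eta c_1n/2\rfloor$. Since $d=\sum_i\tau_i\le(1-\eta)n$, we have $d+J\le n$.

By Lemma 1(b) with $\delta=\eta c_1/4$, the sum of any $d+J-1$ of the matrices $x_ix_i^\top$ is at least $cnI$. Fix $j\le d$. A sum of $j+J$ of these matrices reaches that bound after $d-j$ more are added, so its $j$th largest eigenvalue is at least $cn$. Applying this to the $j+J$ largest weights shows that the $j$th largest eigenvalue of $A$ is at least $cn\,e^{-t_{(j+J)}}$.

Because $\sum_j\tau_j=d$,
$$\log\det A+\sum_j\tau_jt_j+\frac\varepsilon2|u|^2=\Phi(u)\le\Phi(0)\le d\log(Cn).$$
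Inserting the eigenvalue bounds and writing each sum as an integral gives
$$\frac\varepsilon2|u|^2+\int_0^\infty f(t)\,dt\le Cn,\qquad f(t)=\sum_{j:\,t_j>t}\tau_j-\#\{j\le d:t_{(j+J)}>t\}. \tag{6}$$

Let $t_*=t_{(d+J)}$ and $t_0=\log(1/c_1)$. For $t\ge t_*$ we have $f(t)\ge0$. For $t<t_*$ we have $N(t)<d+J$, and
$$f(t)\ge d-(1-\eta)N(t)-\big(d+J-N(t)\big)=\eta N(t)-J.$$
This is always at least $-J$. By Step 1, it is at least $\eta c_1n/2$ when $t\ge t_0$. Thus
$$\int_0^\infty f\ge\tfrac12\eta c_1n\,(t_*-t_0)^+-Jt_0,$$
and (6) yields $t_*\le C$ and $\varepsilon|u|^2\le Cn$.

The first of these bounds says that $d+J$ weights are at least $e^{-C}$, so $A_i\succeq cnI$ for all $i$. The second, with (1), gives $\sum_j(k_j-\tau_j)^2=\varepsilon^2|u|^2\le C\varepsilon n$. The remaining claims follow from Lemma 1(a), $cnI\preceq A\preceq S\preceq CnI$, and $1-k_i=(1+W_ix_i^\top A_i^{-1}x_i)^{-1}$. □

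### A.3. Deleting an observation

A prime denotes a quantity computed from the first $n-1$ observations.

**Lemma 3.** *We have $\tilde e_n=y_n-x_n^\top\hat\theta'$ and*
$$|\hat\theta-\hat\theta'|+|a-a'|+|\tilde a_n-x_n^\top a'|\xrightarrow{P}0.$$

*Proof.* The Sherman–Morrison formula gives the first identity and $\hat\theta-\hat\theta'=S^{-1}x_n\tilde e_n$, whose norm is $O_P(n^{-1/2})$.

Below, differences such as $\ell-\ell'$ are indexed by $j<n$. Suppose a matrix $D$ depends only on the first $n-1$ observations and $\|D\|=O_P(1/n)$. The conditional expectation of $\sum_{j<n}(x_j^\top Dx_n)^4$ is then at most $C\sum_{j<n}|D^\top x_j|^4=O_P(1/n)$. Hence
$$\big|(x_j^\top Dx_n)_{j<n}\big|_4=O_P(n^{-1/4}). \tag{7}$$

*Targets.* We have $h_j'-h_j=(x_j^\top S'^{-1}x_n)^2/\ell_n\ge0$, and these differences sum to $h_n\le1$. By Lemma 2 and (7), $|\ell-\ell'|_1=O_P(1)$ and $|\ell-\ell'|=O_P(n^{-1/2})$.

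Let $F(z)=\sum_{j<n}(1-z\ell_j')^+$. Then $F(1/\kappa')=d$ and $F(1/\kappa)=d+O_P(1)$. W.h.p. $F\ge d/2$ between these two points, so at least $d/2$ terms are positive there and the slope is at most $-d/2$. Thus $|1/\kappa-1/\kappa'|=O_P(1/n)$, and $|\tau-\tau'|=O_P(n^{-1/2})$.

*Weights.* Extend $u'$ to $\bar u\in\mathbb R^n$ by minimizing $\Phi$ over the last coordinate. Put $g_j=x_j^\top A'^{-1}x_n$ and $\omega=\exp(\bar u_n-\max_ju_j')$. Then $\partial_n\Phi(\bar u)=0$. For $j<n$, equation (1) for the smaller sample gives
$$\partial_j\Phi(\bar u)=\tau_j'-\tau_j-\frac{W_j'\,\omega\, g_j^2}{1+\omega\, x_n^\top A'^{-1}x_n}.$$
W.h.p. the fraction is at most $g_j^2/(x_n^\top A'^{-1}x_n)\le Cg_j^2$. By (7), $|\nabla\Phi(\bar u)|=O_P(n^{-1/2})$. Strong convexity gives
$$|u-\bar u|\le|\nabla\Phi(\bar u)|/\varepsilon=O_P(n^{-3/8}).$$

Multiplying all the $W_j'$ by a common factor leaves $a'$ unchanged. Renormalize them as $W_j'=\exp(u_j'-\max_iu_i)$, and redefine $A'$, $m'$ and $g$ accordingly. W.h.p. the factor lies in $[c,C]$, because $A_n\succeq cnI$ forces $\max_{j<n}W_j\ge c$. The earlier bounds therefore persist, and
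$$|W-W'|=O_P(n^{-3/8}).$$

*Normalizers.* Put $\bar g_j=x_j^\top A_n^{-1}x_n$. W.h.p. $\|A_n^{-1}-A'^{-1}\|\le C|W-W'|/n$, so $|\bar g-g|\le C|W-W'|$. Hence $|\bar g|_4=O_P(n^{-1/4})$. The Sherman–Morrison and resolvent identities give
$$m_j-m_j'=-\frac{W_n\bar g_j^2}{1+W_nx_n^\top A_n^{-1}x_n}-\sum_{l<n}(x_j^\top A_n^{-1}x_l)(x_l^\top A'^{-1}x_j)(W_l-W_l').$$
The matrix acting on $W-W'$ is the entrywise product of two matrices of bounded operator norm, so it too has bounded norm. Therefore $|m-m'|=O_P(n^{-3/8})$.

*Direction.* Let $\bar a=A_n^{-1}\sum_{j<n}x_jy_j/m_j$. Then
$$\bar a-a'=A_n^{-1}\sum_{j<n}x_j\pi_j,\qquad \pi_j=y_j\Big(\frac1{m_j}-\frac1{m_j'}\Big)-(W_j-W_j')\,x_j^\top a'.$$
The Cauchy–Schwarz inequality gives $|\pi|_1=O_P(n^{1/8})$. Hence
$$|\bar a-a'|=O_P(n^{-3/8}),\qquad |x_n^\top(\bar a-a')|\le|\bar g|_4|\pi|_1=O_P(n^{-1/8}).$$
Finally,
$$a-\bar a=A^{-1}x_n\big(y_n/m_n-W_nx_n^\top\bar a\big).$$
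Multiplying by $x_n^\top$ shows that $x_n^\top\bar a=\tilde a_n$ exactly. Since $x_n^\top a'=O_P(1)$ by independence, the same display gives $|a-\bar a|=O_P(n^{-1/2})$. □

Let $\mathbb E_{\rm new}$ denote expectation over a fresh observation $z=(x,y)$.

**Lemma 4.** *For every bounded Lipschitz $\phi:\mathbb R^2\to\mathbb R$,*
$$\frac1n\sum_i\phi(\tilde e_i,\tilde a_i)-\mathbb E_{\rm new}\,\phi(y-x^\top\hat\theta,\ x^\top a)\xrightarrow{P}0.$$

*Proof.* Let $f_i(z)=\phi(y-x^\top\hat\theta_{-i},x^\top a_{-i})$, where the subscript means that observation $i$ is deleted. Define $f_{12}$ likewise with observations 1 and 2 deleted. Put $U_i=f_i(z_i)-\mathbb E_{\rm new}f_i$.

By Lemma 3 and exchangeability, the quantity in the statement differs from $n^{-1}\sum_iU_i$ by $o(1)$ in $L^1$. The $U_i$ are bounded, so it suffices to show $\mathbb EU_1U_2\to0$. Lemma 3 at sample size $n-1$ lets us replace both $f_1$ and $f_2$ by $f_{12}$ at a cost of $o(1)$, since $z_i$ is independent of $(f_i,f_{12})$ for $i=1,2$. After the replacement, the two factors are independent and centered given $z_3,\dots,z_n$. □

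### A.4. Completion of the proof

We have $L(\hat\theta-\lambda a)=L(\hat\theta)-2\lambda\alpha+\lambda^2\beta$, where
$$\alpha=-\mathbb E_{\rm new}\big[(y-x^\top\hat\theta)\,x^\top a\big],\qquad \beta=\mathbb E_{\rm new}(x^\top a)^2.$$
By Lemma 2, w.h.p. both $y-x^\top\hat\theta$ and $x^\top a$ have fourth moments at most $C$ under $\mathbb E_{\rm new}$, and $\hat\beta\le C$. Moreover, $\max_i|\hat\theta_{-i}|\le C$ w.h.p. by Lemma 1, and $\mathbb E[\tilde e_i^4\,1\{|\hat\theta_{-i}|\le C\}]$ is bounded by independence. Thus $n^{-1}\sum_i\tilde e_i^4=O_P(1)$.

Clip both factors in $\alpha$ and in $\hat\alpha$ to $[-N,N]$. By Hölder's inequality with exponents $(4,2,4)$ and Chebyshev's inequality, this changes each by at most $N^{-1/2}O_P(1)$, uniformly in $N$. Clipping changes $\beta$ by at most $C/N^2$ w.h.p. and can only decrease $\hat\beta$. Applying Lemma 4 and then letting $N\to\infty$ gives
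$$\alpha=\hat\alpha+o_P(1),\qquad \beta\le\hat\beta+o_P(1).$$

By the optimality of least squares, $\hat\beta\ge n^{-1}\sum_i(y_i-x_i^\top a)^2\ge\hat L$. W.h.p. we also have $n^{-1}\sum_i\tilde e_i^2\le C\hat L$. The Cauchy–Schwarz inequality then gives $|\hat\lambda|\le C$. Therefore
$$L(\hat\theta-\hat\lambda a)\le L(\hat\theta)-2\hat\lambda\hat\alpha+\hat\lambda^2\hat\beta+o_P(1)=L(\hat\theta)-\hat G+o_P(1),$$
which is (2).

Now suppose $T(\nu)\le1$, and put $\kappa_0=\mathbb E\ell/(1-\gamma)$. Then $\ell\le\kappa_0$ almost surely under $\nu$, so $\mathbb E(1-\ell/\kappa_0)^+=\gamma$. The function $z\mapsto\mathbb E(1-\ell/z)^+$ is strictly increasing where positive, and it is the pointwise limit in probability of its monotone sample version. Hence $\kappa\to\kappa_0$ in probability, and $n^{-1}\sum_i(\ell_i-\kappa)^+\to0$ in probability.

The $\Delta_i$ are bounded w.h.p., so this and Lemma 2 give $n^{-1}\sum_i\Delta_i^4=o_P(1)$. Proposition 2, Hölder's inequality and $|e_i|\le|\tilde e_i|$ yield
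$$\hat\alpha=\kappa\hat L+o_P(1).$$
By Lemma 1(b), $\hat L\ge cL(\hat w)\ge cL_*$ w.h.p. Since $\kappa\ge1$ and $\hat\beta\le C$, inequality (3) follows. The last assertion of the theorem follows because $L(\hat w)\le C$ w.h.p. □

## Appendix B: Proofs of Results in Secs. 2 and 5

### B.1. SAA under random volatility

Let $\nu\in\mathcal V_\gamma$, $h\sim\nu$, $s=h/(1-h)$ and $\bar s=\mathbb Es$. Given $s$, let $(\xi,y)$ be a centered Gaussian pair whose covariance does not depend on $n$ and has eigenvalues in a fixed compact subset of $(0,\infty)$. Let $x=(\xi,\sqrt s\,g)$, where $g\sim\mathcal N(0,I_{d-1})$ is independent of $(s,\xi,y)$. Write $\hat\theta=(\hat\theta_1,\hat\theta_\perp)$. Constants may now depend on this model.

**Lemma 5.** *This market is regular and has leverage law $\nu$. In probability, $\operatorname{tr}S^{-1}\to1$ and*
$$\hat\theta_1\to b=\frac{\mathbb E[(1-h)\xi y]}{\mathbb E[(1-h)\xi^2]},\qquad |\hat\theta_\perp|^2\to V=\frac{\mathbb E[h(1-h)(y-b\xi)^2]}{\mathbb E[h(1-h)]}.$$

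*Proof.* Given $s$, the vector $(x,y)$ is centered Gaussian with covariance between $cI$ and $CI$. This implies regularity.

Let $G$ have rows $\sqrt{s_i}\,g_i^\top$, and put $\Gamma=G^\top G$ and $\Gamma_i=\Gamma-s_ig_ig_i^\top$. By Lemma 1, the eigenvalues of $S$, $\Gamma$ and all the $\Gamma_i$ lie in $[cn,Cn]$ w.h.p. Concentration of Gaussian quadratic forms and eigenvalue interlacing give, uniformly in $i$,
$$g_i^\top\Gamma_i^{-j}g_i=(1+o_P(1))\operatorname{tr}\Gamma^{-j},\qquad j=1,2.$$

Let $P=G\Gamma^{-1}G^\top$ and $t=\operatorname{tr}\Gamma^{-1}$. By the Sherman–Morrison formula, $P_{ii}=s_it/(1+s_it)+o_P(1)$ uniformly in $i$. The average of the $P_{ii}$ tends to $\gamma=\mathbb E[s/(1+s)]$, so monotonicity in $t$ forces $t\to1$. Adding the column $(\xi_i)$ raises the leverages by a total of one. By interlacing, it changes the trace of the inverse by $O_P(1/n)$. This proves the claims about $\nu$ and $\operatorname{tr}S^{-1}$.

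Let $Q=nG\Gamma^{-2}G^\top$. In the same way, $Q_{ii}=(1+o_P(1))\,n\operatorname{tr}(\Gamma^{-2})\,s_i/(1+s_i)^2$. Since $\operatorname{tr}Q=nt$, it follows that
$$Q_{ii}=\frac{s_i/(1+s_i)^2}{\mathbb E[h(1-h)]}+o_P(1)$$
uniformly in $i$. Write $\boldsymbol\xi=(\xi_i)$ and $\mathbf y=(y_i)$. The normal equations give
$$\hat\theta_1=\frac{\boldsymbol\xi^\top(I-P)\mathbf y}{\boldsymbol\xi^\top(I-P)\boldsymbol\xi},\qquad |\hat\theta_\perp|^2=\frac1n(\mathbf y-\hat\theta_1\boldsymbol\xi)^\top Q\,(\mathbf y-\hat\theta_1\boldsymbol\xi).$$
Given all the $(s_i,g_i)$, the pairs $(\xi_i,y_i)$ are independent centered Gaussians. The matrices $I-P$ and $Q$ have bounded norm w.h.p. Each bilinear form in $\boldsymbol\xi$ and $\mathbf y$, divided by $n$, thus has conditional variance $O_P(1/n)$, and its conditional mean involves only the diagonal entries. The law of large numbers gives the stated limits. □

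In this model $L(\theta)=\mathbb E(y-\theta_1\xi)^2+\bar s|\theta_\perp|^2$, so $L_0$ and $L_*$ are positive constants. With $e=y-b\xi$, Lemma 5 gives
$$L(\hat\theta)\xrightarrow{P}\mathbb Ee^2+\bar sV,\qquad \tfrac12\nabla L(\hat\theta)=\big(-\mathbb E[e\xi]+o_P(1),\ \bar s\,\hat\theta_\perp\big). \tag{8}$$

### B.2. Proof of Proposition 1

Put $\varphi=h-\mathbb E[h(1-h)]/(1-\gamma)$. Then $\mathbb E[(1-h)\varphi]=0$ and $\mathbb E\varphi=\operatorname{Var}(h)/(1-\gamma)>0$. Let $\xi$ and $\zeta$ be standard normal and independent of each other and of $s$. For a constant $b_0$, set $y=(b_0+\varphi)\xi+\zeta$.

In Lemma 5 we then have $b=b_0$ and $e=\varphi\xi+\zeta$, so $V>0$ does not depend on $b_0$. Choose $b_0=\bar sV/\mathbb E\varphi$. By (8),
$$\tfrac12\hat\theta^\top\nabla L(\hat\theta)\xrightarrow{P}-b_0\,\mathbb E\varphi+\bar sV=0.$$
The quadratic $t\mapsto L(t\hat\theta)$ thus has derivative $o_P(1)$ at $t=1$. Its leading coefficient tends to $b_0^2+\bar sV>0$, and the claim follows. □

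### B.3. Proof of Theorem 2

*Step 1: limits for SAA.* After rotating $\vartheta/\rho$ to the first coordinate, (5) is a model of Appendix B.1. By rotational symmetry, the limits below are uniform in $\vartheta$.

Put $e=y-(\rho-1/\rho)\xi$. Since $1-\chi\rho^2=(v\ell-1)/(sv)$,
$$e=\frac{v\ell-1}{\rho sv}\,\xi+\sqrt{1-\chi}\,\zeta.$$
Using $\ell/s=1/h$, we obtain
$$\mathbb E[e\xi\mid s]=\frac{v\ell-1}\rho,\qquad \mathbb E[e^2\mid s]=1-\frac1{\rho^2}+\frac{v\ell-1}{h\rho^2}.$$
The first condition in (4) gives $\mathbb E[(1-h)(v\ell-1)]=0$. Hence, in Lemma 5, $b=\rho-1/\rho$ and $V=1-\rho^{-2}$. By (8), the limit of $L(\hat\theta)$ is at least $L_*+\bar sV$. With Lemma 5, this proves (a).

Since $b^2+V+1=\rho^2$, we also have
$$|\hat\theta|^2+\operatorname{tr}S^{-1}\xrightarrow{P}\rho^2. \tag{9}$$
The second condition in (4) gives $\mathbb E[e\xi]=\bar s/\rho$. Because $\hat\theta_1-\rho\to-1/\rho$, equation (8) becomes
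$$\big|\tfrac12\nabla L(\hat\theta)-\bar s(\hat\theta-\vartheta)\big|\xrightarrow{P}0. \tag{10}$$

*Step 2: the posterior is centered at SAA.* Completing the square in $y$ shows that, given $s$, the density of $(x,y)$ is proportional to
$$\exp\Big\{-\frac{(y-x^\top\vartheta)^2}2-\frac{|x|^2}{2s}-\frac{\chi y^2}{2(1-\chi)}\Big\}.$$
The normalizing constant depends on $\vartheta$ only through $\rho$. Let $\Pi$ be the posterior of $\vartheta$ given the data and all the $s_i$. Its density on the sphere is proportional to $e^{-\Psi(\vartheta)/2}$, where
$$\Psi(\vartheta)=(\vartheta-\hat\theta)^\top S(\vartheta-\hat\theta).$$
We claim that, for every $t>0$,
$$\sup_{|z|=1}\Pi\big(|z^\top(\vartheta-\hat\theta)|>2t\big)\xrightarrow{P}0. \tag{11}$$

Given the data, let $\psi\sim\mathcal N(\hat\theta,S^{-1})$, which has density proportional to $e^{-\Psi/2}$ on $\mathbb R^d$. Fix $0<\eta<\min(t,1)$. By (9), the mean of $|\psi|^2$ tends to $\rho^2$. Its variance is $4\hat\theta^\top S^{-1}\hat\theta+2\operatorname{tr}S^{-2}=O_P(1/n)$. Thus, for data in an event of probability tending to one, the shell $\{\,||\psi|-\rho|\le\eta\,\}$ has probability at least $1/2$, $cnI\preceq S\preceq CnI$, and $|\hat\theta|\le C$.

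On the shell, radial projection onto the sphere moves $\psi$ by at most $\eta$ and changes $\Psi$ by at most $Cn\eta$. In polar coordinates, the law of the projected point, conditioned on the shell, therefore has density within a factor $e^{Cn\eta}$ of that of $\Pi$. For every unit vector $z$,
$$\Pi\big(|z^\top(\vartheta-\hat\theta)|>2t\big)\le2e^{Cn\eta}\,\mathbb P_\psi\big(|z^\top(\psi-\hat\theta)|>t\big)\le4e^{Cn\eta-cnt^2}.$$
Taking $\eta$ small proves (11).

*Step 3: comparison with an arbitrary rule.* Write $w_n=w_0-B(\hat\theta+z_n)$. The vector $z_n$ depends only on the data and independent randomization, so (11) gives $z_n^\top(\hat\theta-\vartheta)=o_P(1)|z_n|$. Since $L$ is quadratic, (10) yields
$$L(w_n)-L(\hat w)=D_n^2+z_n^\top\nabla L(\hat\theta)=D_n^2+o_P(1)|z_n|.$$
Finally, $D_n^2=z_n^\top\mathbb E_\vartheta[xx^\top]z_n\ge c|z_n|^2$. This proves the expansion in (b), and minimizing it over $D_n\ge0$ gives the last assertion. □
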